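# Gaussian Test Channels Are Not Always Optimal for the Gaussian Wyner–Ziv Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the excess-distortion probability of Wyner–Ziv coding for a scalar memoryless Gaussian pair under squared error. We ask whether quantizing with a Gaussian test channel and then binning gives the best exponent. For every nondegenerate correlation, we find an explicit interval of large distortion levels on which it does not, at all rates slightly above the rate-distortion function. In contrast, when the rate-distortion function is at least three bits per sample, we prove that this scheme is optimal among all codes at every subcritical rate. Finally, at every distortion level with a finite positive rate-distortion function, we show that the scheme is optimal in the moderate-deviations regime, and we compute the constant.

## I. Introduction

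In the Wyner–Ziv problem [1], [2], a source is compressed for a decoder that observes correlated side information. For a Gaussian pair and squared error, the rate-distortion function is attained by quantizing with a Gaussian test channel and binning the index.

Above this rate, the probability of excess distortion decays exponentially. Without side information, the best exponent was found by Marton [3] and by Ihara and Kubo [4]. With side information, Kelly and Wagner [5] computed the exponent of the Gaussian quantize-and-bin scheme, which balances binning errors against estimation errors. Their converse reveals the side information to the encoder and leaves a gap. Kochman and Wornell [6] obtained an achievable exponent with lattices.

Tan [7] treated the moderate-deviations (MD) regime without side information, in which the rate approaches the rate-distortion function more slowly than $n^{-1/2}$, and asked for a Wyner–Ziv counterpart. Recent progress concerns a fixed error probability. See Li and Li [8] and Zhou [9] for discrete sources, and the Gaussian result of Xu and Zhou as reported in [10]. These results determine neither the MD constant nor the exponent.

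In this paper, we compare the Gaussian quantize-and-bin exponent $E_G$ with the best exponent over all codes. Let $D$ be the distortion level and $D_0$ the conditional variance of the source given the side information.

- If $D_c<D<D_0$, for an explicit $D_c$, then $E_G$ is strictly suboptimal at all rates slightly above the rate-distortion function (Theorem 2). The better code discards the signs of its largest codeword symbols.
- If $D\le D_0/64$, then $E_G$ is the exact exponent at every subcritical rate (Theorem 4).
- For all $0<D<D_0$, the Gaussian scheme attains the optimal MD constant (Theorem 6). This answers Tan's question for Gaussian sources.

Our direct arguments follow [5], using Gallager's bounding method [11]. The main difficulty in the converses is that the worst side-information channels depend on a quantization codeword, which an arbitrary code need not have. We construct such a codeword by comparing two conditionally independent copies of the side information. Two-copy arguments are familiar from Gaussian extremal problems [12]. We also borrow the device of adding a weak Gaussian observation to control a posterior covariance [13].

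## II. System Model and Basic Definitions

Let $X\sim\mathcal N(0,PI_n)$ and $Y=X+N$, where $N\sim\mathcal N(0,I_n)$ is independent of $X$. Any Gaussian pair with correlation other than $0,\pm1$ can be scaled to this form. Logarithms are natural. For vectors we write $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and $|x|^2=\langle x,x\rangle$. The letters $G,G',G_0,G_2$ denote independent standard Gaussian noises. Put
$$D_0=\frac{P}{1+P},\qquad s_0=\frac D{1-D},\qquad R_0(Q)=\frac12\log\frac{Q}{(1+Q)D}.$$
We assume $0<D<D_0$. The rate-distortion function is $R_0=R_0(P)$.

**Definition 1.** A *code of rate $R$* consists of an encoder $f_n:\mathbb R^n\to\mathcal M_n$ with $\log|\mathcal M_n|\le nR$ and a decoder $\varphi_n:\mathcal M_n\times\mathbb R^n\to\mathbb R^n$. Let $e_n(R)$ be the infimum of $\mathbb P(|X-\varphi_n(f_n(X),Y)|^2>D)$ over such codes. Let $\underline E(R)$ and $\overline E(R)$ be the lower and upper limits of $-\frac1n\log e_n(R)$.

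We now describe the Gaussian scheme. The source has empirical power $Q\ge P$ with exponent $F(Q)=\frac12(Q/P-1-\log(Q/P))$. A Gaussian test channel splits a source symbol as $X=U+S$, with independent Gaussian parts of variances $p=Q-s$ and $s$. Atypical side information is described by a *law* $(a,b,\nu)$, meaning $Y=aU+bS+\sqrt\nu\,G$. Write $v=b^2s+\nu$ and $v_Y=a^2p+v$. The divergence of this law from the true channel $W$, and the difference $I(U;X)-I(U;Y)$, are respectively
$$K=\tfrac12\big[(1-a)^2p+(1-b)^2s+\nu-1-\log\nu\big],\qquad J=\tfrac12\log\frac{Qv}{s\,v_Y}.$$

The exponent of a binning error is
$$E_b(Q,s,R)=\min_{a,b,\nu}\{K+[R-J]^+\}.$$
At a minimizer, $\nabla K=\rho\nabla J$ for some $\rho\in[0,1]$ with $[R-J]^+=\rho(R-J)$. This gives
$$\nu=b,\qquad \frac1a=1+\frac\rho{v_Y},\qquad \frac1b=\frac1a-\frac\rho v. \tag{1}$$
Hence $0<a\le1\le b\le2$ and $b-a=\rho a/(1+bs)$. Let $g(u,y)$ be the ratio of the $\mathcal N(au,v)$ density to the $\mathcal N(0,v_Y)$ density at $y$. Then $\mathbb E\,g(U,y)=1$, and (1) says that, as a function of $y$,
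$$W(y|x)\,g(u,y)^{-\rho}\ \propto\ \text{the density of the law }(a,b,b). \tag{2}$$
Since $I(U;Y)\ge\mathbb E\log g$ under every law, (2) and Gibbs' inequality show that the minimizer is unique. It is therefore continuous in $s$.

For $s\in[D,s_0]$, define $\beta\in[0,1]$ by $s-\beta^2s^2/(1+\beta s)=D$, and put $\nu_d=1+\beta(1-\beta)s$. Under the law $(1,\beta,\nu_d)$, the best estimate of $X$ is $z(u,y)=u+k(y-u)$ with $k=\beta s/(1+\beta s)$, and its mean squared error is $D$. The exponent of an estimation error is $E_d(s)=K(1,\beta,\nu_d)$. For $D<s<s_0$ and $\sigma=(\nu_d-\beta)/(2k\nu_d)$, completing the square gives
$$W(y|x)\,e^{\sigma(x-z(u,y))^2}\ \propto\ \text{the density of the law }(1,\beta,\nu_d). \tag{3}$$
Direct calculation gives $E_d(D)=D/2$, $E_d(s_0)=0$ and $E_d'(s)=-(1-\beta)/(2\beta s)$.

Let $s(Q)$ be the smallest $s\in[D,s_0]$ with $E_b\ge E_d$. Define
$$\mathcal E(Q)=E_b(Q,s(Q),R),\qquad E_G(R)=\inf_{Q\ge P}\{F(Q)+\mathcal E(Q)\}. \tag{4}$$
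We call $R$ *subcritical* if the infimum is unchanged when restricted to those $Q$ whose minimizing law has $R\le J$. This is the analogue of the range in which the random-coding and sphere-packing bounds agree in channel coding.

The function $E_b$ is nondecreasing in $s$. Indeed, by data processing, a law for a coarse test channel induces a law for a finer one with no larger $K$ and no smaller $J$. So for any Gaussian test channel, one of the two errors has exponent at most $\mathcal E(Q)$. In particular, the bound of [5, Theorem 5] is at most $E_G(R)$ at subcritical rates.

We also need non-Gaussian test channels. A *design at $Q$* consists of:

- a variance $s$ and a function $T$ of $U$ with $|T|\le|U|$;
- a decoding metric $g(t,y)>0$ with $\mathbb E\,g(T,y)=1$, and a reconstruction $z(t,y)$;
- numbers $\rho\in[0,1]$ and $\sigma\ge0$.

We require the scalar functions
$$\Lambda_1(x,t)=\log\mathbb E\,g(t,x+N)^{-\rho},\qquad \Lambda_2(x,t)=\log\mathbb E\,e^{\sigma(x-z(t,x+N))^2}$$
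to be $O(1+x^2+t^2)$. The exponents of the design are
$$\mathsf E_1=\rho\,(R-I(T;X))-\mathbb E\Lambda_1(X,T),\qquad \mathsf E_2=\sigma D-\mathbb E\Lambda_2(X,T).$$
The following coding lemma is proved in the appendix.

**Lemma 1.** *Let $E\ge0$. Suppose that every $Q\ge P$ with $F(Q)\le E$ has a design with $\min(\mathsf E_1,\mathsf E_2)>E-F(Q)$. Then $\underline E(R)>E$.*

Taking logarithms in (2) and (3) and averaging shows that the Gaussian design $T=U$ has $\mathsf E_1=E_b$ and $\mathsf E_2=E_d$. If $s(Q)=D$, we instead take $s$ slightly below $D$, $z=u$ and $\sigma$ large. Therefore
$$\underline E(R)\ge E_G(R). \tag{5}$$

## III. Low-Resolution Coding

Our first result shows that (5) can be strict arbitrarily close to the rate-distortion function.

**Theorem 2.** *Suppose that $0<D<D_0$ and*
$$D^3(2-D)(2-D_0+D)>(D_0-D)(2-D^2)^2. \tag{6}$$
*There is $\delta_0>0$ such that every $R\in(R_0,R_0+\delta_0)$ is subcritical and satisfies $\underline E(R)>E_G(R)$.*

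The left side of (6) increases with $D$ and the right side decreases to zero. So (6) holds on a nonempty interval $(D_c,D_0)$ for every $P$. For example, $D_c\approx0.43$ when $P=1$, and $D_c$ tends to about $0.69$ as $P\to\infty$.

The idea is to leave the sign of a large codeword symbol for the decoder to infer. This saves rate when the sign is ambiguous under the law that causes binning errors. It costs distortion when the sign is ambiguous under the law that causes estimation errors. These laws differ, and under (6) the saving dominates.

We need the behavior of the Gaussian design near $R_0$. Define
$$V_1=\tfrac12(D_0-D)(2-D_0+D),\qquad V_2=\tfrac12D(2-D),$$
$$V=\tfrac12(1-D_0)^2+\big(\sqrt{V_1}+\sqrt{V_2}\big)^2. \tag{7}$$

**Lemma 3.** *Let $R=R_0+\delta$ with $\delta\downarrow0$, and let $P\le Q\le P+O(\delta)$. Write $s=s(Q)$ and $\mathcal E=\mathcal E(Q)$. Then $\sqrt{\mathcal E}$, $s_0-s$, $\rho$ and $\sigma$ are $O(\delta)$. Up to errors $O(\delta^2)$,*
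$$b-1=(D_0-D)\sqrt{2\mathcal E/V_1},\qquad 1-a=\frac{(b-1)(1+s)}p,\qquad (1-\beta)s=D\sqrt{2\mathcal E/V_2},$$
$$[R-R_0(Q)]^+=\big(\sqrt{V_1}+\sqrt{V_2}\big)\sqrt{2\mathcal E}.$$
*Moreover, $R$ is subcritical for small $\delta$, and $E_G(R)=\delta^2/(2V)+o(\delta^2)$.*

*Proof.* At $s=s_0$ and the law $(1,1,1)$, we have $J=R_0(Q)\ge R-\delta$ and $\nabla J\ne0$. Hence $\mathcal E\le E_b(Q,s_0,R)=O(\delta^2)$. This gives the stated orders. In particular $\rho<1$ and $s>D$, so $K=E_d=\mathcal E$.

If $\mathcal E=0$, then $s=s_0$ and $R\le R_0(Q)$. Otherwise $R=J$. The formula for $1-a$ follows from (1), and to leading order
$$2K=\frac{(b-1)^2V_1}{(D_0-D)^2},\qquad 2E_d=\frac{(1-\beta)^2s^2V_2}{D^2},$$
$$J(a,b,b)-J(1,1,1)=\sqrt{2KV_1},\qquad J(1,1,1)-R_0(Q)=\sqrt{2E_dV_2}.$$
Finally, $F(Q)=(R_0(Q)-R_0)^2/(1-D_0)^2$ to leading order. Minimizing the sum of the two quadratics in (4) gives (7). ∎

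*Proof of Theorem 2.* We apply Lemma 1 with $E=E_G(R)$. If $F(Q)+\mathcal E(Q)>E_G(R)$, the Gaussian design suffices. So let $Q$ attain the infimum in (4). Since $V>\frac12(1-D_0)^2$, Lemma 3 shows that $\mathcal E$ has exact order $\delta^2$. Thus $D<s<s_0$ and $\rho>0$. Put
$$v_d=1+\beta s,\qquad \theta=2\sigma(1+2\sigma D)(1-k)^2v_d=\frac{(1-\beta)v_d}{\beta^2s}.$$
By Lemma 3, up to errors $O(\delta^2)$,
$$\log\frac{(1+s)a^2}{v}=-\frac{\sqrt{2\mathcal E}}{1+s}\cdot\frac{2\sqrt{V_1}}{D_0-D},\qquad \log\frac{(1+s)(1-\theta)^2}{v_d}=-\frac{\sqrt{2\mathcal E}}{1+s}\cdot\frac{2-D^2}{D\sqrt{V_2}}.$$
Condition (6) says exactly that the first expression is the smaller. Hence, for small $\delta$,
$$0<\theta<1,\qquad \frac{a^2}v<\frac{(1-\theta)^2}{v_d}. \tag{8}$$

Fix such a $\delta$ and let $L$ be large. Set $T=U$ if $|U|<L$, and $T=|U|$ otherwise. For $t\ge L$, replace the metric and the reconstruction by
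$$\tfrac12\big(g(t,y)+g(-t,y)\big)\qquad\text{and}\qquad ky+(1-k)\,t\,\xi,$$
where $\xi$ is $y/(\theta t)$ clipped to $[-1,1]$. The metric still has mean one. The growth conditions hold because the metric is at least $g(t,y)/2$, the reconstruction is within $t$ of $ky$, and $2\sigma k^2<1$.

Consider the first exponent. We have
$$I(T;X)=I(U;X)-\mathbb P(|U|\ge L)\log2+H(U|T,X).$$
By (2), when $|u|\ge L$ the function $\Lambda_1$ increases by
$$\rho\log2+\log\mathbb E\Big(1+\frac{g(-u,Y)}{g(u,Y)}\Big)^{-\rho},$$
where $Y$ follows the law $(a,b,b)$ given $(x,u)$. The terms in $\log2$ cancel in $\mathsf E_1$. The ratio is at least one when $uY\le0$, and given $U=u$ alone we have $Y\sim\mathcal N(au,v)$. Also, the inequality $\log(1+x)\le\sqrt x$ bounds the equivocation of the sign given $X$ by $e^{-u^2/(2s)}$. With $\Phi$ the standard normal distribution function, it follows that
$$\mathsf E_1\ge E_b+\mathbb E\Big[\mathbf 1_{|U|\ge L}\Big((1-2^{-\rho})\,\Phi\big(-a|U|/\sqrt v\big)-\rho\,e^{-U^2/(2s)}\Big)\Big]. \tag{9}$$
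Since $a^2/v<1/s$, the gain in (9) is $\exp(-(c_1+o(1))L^2/2)$, where $c_1=1/p+a^2/v$.

For the second exponent, take $u\ge L$; the other sign is symmetric. Under the law in (3), given $U=u$, the old error $Z=X-z(u,Y)$ is $\mathcal N(0,D)$ and is independent of $Y\sim\mathcal N(u,v_d)$. The new error is $Z+d$, where $d=(1-k)u(1-\xi)$. By $\log x\le x-1$, the conditional mean of $\Lambda_2$ increases by at most
$$\mathbb E\big[e^{\sigma(2Zd+d^2)}-1\big]\le\mathbb E\Big[\mathbf 1_{Y<\theta u}\exp\frac{\theta u^2(1-\xi)^2}{2v_d}\Big].$$
Now $(1-\theta\xi)^2-\theta(1-\xi)^2=(1-\theta)(1-\theta\xi^2)\ge(1-\theta)^2$. Integrating separately over $|Y|\le\theta u$ and $Y<-\theta u$ gives
$$\mathsf E_2\ge E_d-\mathbb E\Big[\mathbf 1_{|U|\ge L}(1+|U|)\,e^{-(1-\theta)^2U^2/(2v_d)}\Big]. \tag{10}$$
The loss in (10) is $\exp(-(c_2+o(1))L^2/2)$, where $c_2=1/p+(1-\theta)^2/v_d$.

By (8), we can choose $c_3\in(c_1,c_2)$. Carry out the construction at the variance $s-\eta$, where $\eta=e^{-c_3L^2/2}$. By continuity, the orders of the gain and the loss are unchanged. The locally Lipschitz function $E_b$ falls by $O(\eta)$, which is much less than the gain. Since $E_d'(s)<0$, the function $E_d$ rises by at least a constant times $\eta$, which is much more than the loss. For large $L$, both exponents therefore exceed $\mathcal E(Q)$, and Lemma 1 applies. ∎

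## IV. High-Resolution Coding

We next show that no code improves on the Gaussian scheme at subcritical rates when $R_0$ is at least three bits.

**Theorem 4.** *If $0<D\le D_0/64$ and $R$ is subcritical, then*
$$\lim_{n\to\infty}-\frac1n\log e_n(R)=E_G(R).$$
*For such $D$, every rate with $E_G(R)\le D_0/40$ is subcritical.*

By Theorem 2, some restriction on $D$ is necessary. We have not optimized the constant 64.

Both of our converses use the change-of-measure bound
$$\mathbb P\Big(\mathcal B\cap\Big\{\log\frac{d\mathbb P}{d\mathbb P'}\le c\Big\}\Big)\le e^{c}\,\mathbb P'(\mathcal B) \tag{11}$$
and the following reduction to a single message.

**Lemma 5.** *Suppose that a code of rate $R$ has excess-distortion probability $\varepsilon$ conditioned on the shell $Q\le|X|^2\le Q+1/n$. Then there are a subset $A$ of the shell and a map $z$ with $|z|^2\le Q+1$ such that*
$$\tfrac1n\log\mathrm{Vol}(A)\ge\tfrac12\log(2\pi eQ)-R-O\big(\tfrac{\log n}n\big),$$
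*and $\mathbb P(|X-z(X+N)|^2>D)=O(\varepsilon)$ for $X$ uniform on $A$.*

*Proof.* The Gaussian density varies by a bounded factor on the shell. Encoder cells with less than a $1/(2|\mathcal M_n|)$ share of its volume cover at most half of it. Take the best remaining cell, and project the decoder's output onto the ball $|z|^2\le Q+1$. ∎

*Proof of Theorem 4.* The hypothesis gives $s\le1/63$ and $s\le p/62$ for all $s\le s_0$ and $Q\ge P$.

We first prove the last assertion. If a minimizing law has $R>J$, then $\rho=1$ and $b\ge1.96a$. Either $a\le3/4$ and $K\ge p/32$, or $b\ge1.47$ and $K\ge0.04$. In both cases $\mathcal E(Q)>D_0/33$, so such $Q$ play no role when $E_G(R)\le D_0/40$.

The direct part is (5). For the converse, fix $Q\ge P$, $s\in[D,s_0]$ and $0<a\le1\le b\le2$ with $R<J(a,b,b)$. We prove
$$\overline E(R)\le F(Q)+E,\qquad E=\max\{K(a,b,b),E_d(s)\}. \tag{12}$$
This suffices: take the minimizing law at $s(Q)$ and decrease $a$ slightly to make $R\le J$ strict.

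Suppose that (12) fails. Along a subsequence, Lemma 5 gives $A$ and $z$ with error probability at most $e^{-nE'}$, where $E'>E$. Let $X$ be uniform on $A$. *In the rest of this proof, relations between random scalars hold up to terms that vanish in probability.*

**Step 1: Constructing a codeword.** Put
$$D_1=\frac s{1+bs},\qquad\psi=1-aD_1,\qquad r^2=\frac{sp}Q.$$
In the Gaussian model with law $(a,b,b)$, the best estimate of $X$ is $\psi U+D_1Y$, with error $D_1$. We invert this relation.

For a map $\zeta:A\to\mathbb R^n$, let $\zeta^\perp(x)$ be the component of $\zeta(x)$ orthogonal to $x$. Let $H(x)$ be the point of the ball $\{|\cdot|\le r\}$ nearest to $2\zeta^\perp(x)$. Define
$$U=\tfrac pQX+H(X),\qquad S=X-U,\qquad Y=aU+bS+\sqrt b\,G.$$
Let $\Xi=(t,\sqrt tX+G_0)$, where $t$ is independent and uniform on $[0,n^{-1/2}]$. Write $\mathcal O=(Y,\Xi)$ and
$$m=\mathbb E[X|\mathcal O],\qquad \hat U=\frac{m-D_1Y}\psi,\qquad w=\hat U-U,\qquad Z=X-m,\qquad \Delta=|Z|^2-D_1.$$

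We can choose $\zeta$ so that $\zeta(x)=\mathbb E[\hat U|X=x]$ within $1/n$, uniformly in $x$. To see this, partition $A$ into finitely many small cells $A_j$ and let $\zeta=\zeta_j$ on $A_j$. The map $(\zeta_j)\mapsto(\mathbb E[\hat U|X\in A_j])$ is bounded and continuous, so it has a fixed point by Brouwer's theorem. Because $m$ is bounded and the observations have Gaussian noise, $\mathbb E[\hat U|X=x]$ varies arbitrarily little within sufficiently small cells.

For a bounded vector $X$, the matrix $\Sigma_t=\mathrm{Cov}(X|\sqrt tX+G_0)$ satisfies $\frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\operatorname{tr}\Sigma_t^2$ [13], [14]. Applying this conditionally on $Y$ and averaging over $t$ gives $\mathbb E\operatorname{tr}\mathrm{Cov}(X|\mathcal O)^2=O(n^{3/2})$. Hence
$$\langle Z,h\rangle=0 \tag{13}$$
for any function $h$ of $\mathcal O$ and independent noise whose norm is bounded in probability.

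Let $\omega=r^2-|H(X)|^2\ge0$. Then $\langle X,Y\rangle=ap+bs$ and $|Y|^2=v_Y-(b-a)^2\omega$. The normalized log-likelihood ratio of $Y$ against the true channel is at most $K(a,b,b)$. By (11), $|X-z(Y)|^2\le D$. By (13), it follows that
$$\Delta\le D-D_1\le2s^2\le r^2/31. \tag{14}$$

**Step 2: Two copies.** Let $\mathcal O'$ be a conditionally independent copy of $\mathcal O$ given $X$, with corresponding $Y',w',\Delta'$. For any functions $\hat Y(\mathcal O)$ and $\tilde z(\mathcal O,\mathcal O')$ with norms bounded in probability,
$$|Z|^2\ge D_1e^{2(J-R)},\qquad |X-\tilde z|^2\,|Y'-\hat Y|^2\ge bD_1. \tag{15}$$
To prove the first bound, note that $\Xi$ has log-likelihood ratio $o(n)$ against pure noise. The typical density of $(X,Y)$ is $e^{o(n)}(2\pi eb)^{-n/2}/\mathrm{Vol}(A)$. For each $\Xi$, the set $\{|Y|^2\le v_Y,\ |Z|^2\le x\}$ has volume at most $(2\pi e)^n(v_Yx)^{n/2}$. The bound follows from Lemma 5 and $e^{2J}=Qb/(D_1v_Y)$. The same count for $(X,Y,Y')$, over a finite grid of radii, gives the second bound. In particular, $\Delta$ is bounded away from zero.

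Put $c_0=1+bD_1$ and $w_0=(b-a)w$, and take
$$\hat Y=a\hat U+b(m-\hat U),\qquad z_1=m+D_1(Y'-\hat Y)/c_0.$$
Define $z_2$ by exchanging the two copies, and let $\tilde z=(z_1+z_2)/2$. Then
$$Y'-\hat Y=bZ+w_0+\sqrt b\,G',\qquad c_0(X-z_1)=Z-D_1w_0-D_1\sqrt b\,G',$$
$$c_0(z_1-z_2)=(\psi+(b-a)D_1)(w-w').$$
Use (15) and the inequality $c_0^2/x\ge2c_0-x$ at $x=1+|bZ+w_0|^2/b$. The terms in $\langle Z,w_0\rangle$ cancel, leaving
$$c_0^2\big(|X-z_1|^2-|X-\tilde z|^2\big)\le c_0\big(\Delta+D_1|w_0|^2/b\big).$$
Average this with the corresponding inequality for $z_2$ and apply the parallelogram law. All quantities are uniformly integrable, so we may take expectations given $X$, which we denote by bars. With $\Gamma=\overline{|w|^2}-|\bar w|^2$, we obtain
$$\Gamma\le\frac{2c_0}{\psi^2}\Big(\bar\Delta+2D_1\overline{|w|^2}\Big)\le2.14\,\bar\Delta+0.07\,\overline{|w|^2}. \tag{16}$$

**Step 3: The codeword is nearly decodable.** By (13),
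$$\langle\hat U,X\rangle=p-\frac\Delta\psi,\qquad |\hat U|^2=p-\frac{\Delta+D_1^2(b-a)^2\omega}{\psi^2}. \tag{17}$$
Let $\ell=|\zeta^\perp(X)|$. The fixed-point property gives $\ell^2=\overline{|\hat U|^2}-\Gamma-(p-\bar\Delta/\psi)^2/Q$. Together with (14) and (17), this yields
$$-\bar\Delta\le r^2-\ell^2\le\Gamma+0.002\,\omega,\qquad \overline{|w|^2}\le\Gamma+0.001\,\bar\Delta+\big(\ell-\min(2\ell,r)\big)^2.$$
The last square is at most $r^2/4$. So (16) gives $\Gamma\le0.1r^2$, and then $\ell\ge0.94r$. Therefore $\omega=0$, which means that
$$|U|^2=p,\qquad|S|^2=s,\qquad\langle U,S\rangle=0.$$
The square now equals $(r^2-\ell^2)^2/(r+\ell)^2\le0.04(\Gamma+\bar\Delta)$. A second use of (16) gives $\overline{|w|^2}\le2.5\,\bar\Delta$.

It follows that the event $|w|^2\le3\Delta$ has probability bounded away from zero. Along a subsequence, there is a constant $\Delta_0\in(0,D-D_1]$ such that this remains true when $\Delta$ is also confined to any fixed neighborhood of $\Delta_0$. We work on such an event. The comparisons below have strict slack, so we take the neighborhood small and write $\Delta_0$ for $\Delta$.

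By (13) and (17), we have $\langle w,X\rangle=-\Delta_0/\psi$, $\langle w,U\rangle=-\frac12(\Delta_0/\psi^2+|w|^2)$ and $\langle w,Y\rangle=0$. Hence
$$|\langle w,U\rangle|,\ \ |\langle w,S\rangle|,\ \ |\langle w,\sqrt b\,G\rangle|\ \le\ 2.1\,\Delta_0. \tag{18}$$

**Step 4: A second channel.** We now degrade $\mathcal O$, so that the excess error $\Delta_0$ persists. Put $\tau=\nu_d-\beta^2/b$ and $\gamma=1-a\beta/b$. Since $1/D_1-1/D=b\tau/\nu_d$, we have $0<\Delta_0\le s^2b\tau$. Define
$$\lambda=1-\frac{\Delta_0}{2s^2b\tau},\qquad (a',b',\nu')=(1-\lambda)(a,b,b)+\lambda(1,\beta,\nu_d),$$
$$f=b'/b,\qquad\gamma'=a'-af=\lambda\gamma,\qquad\tau'=\nu'-b'^2/b\ge\lambda\tau.$$
The Gaussian estimation error for this law is $D'=(1/s+b'^2/\nu')^{-1}$. Convexity of $b^2/\nu$ gives
$$D'\ge D-\Delta_0/2. \tag{19}$$
Let $M=(1-a)^2p+(b-\beta)^2s$. Since $\gamma\le(1-a)+(b-\beta)/b$, Cauchy–Schwarz gives $b\gamma^2\le1.04M/s$. By strong convexity of $K$,
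$$K(a',b',\nu')\le E-\tfrac12\lambda(1-\lambda)M\le E-15\lambda\gamma^2\Delta_0/\tau. \tag{20}$$

The new side information is
$$Y_2=fY+\gamma'\hat U+\sqrt{\tau'}\,G_2.$$
Put $N_2=f\sqrt b\,G+\sqrt{\tau'}G_2$ and $N_3=(\sqrt{\tau'}G-f\sqrt b\,G_2)/\sqrt{\nu'}$. Let $\tilde N_2,\tilde N_3$ be the same expressions with $G_2$ replaced by $\tilde G_2=G_2+\gamma'w/\sqrt{\tau'}$. Then $Y_2=a'U+b'S+\tilde N_2$.

Let $\mathbb P^0$ be the measure under which $\tilde G_2$ is standard Gaussian and independent of $(X,\Xi,G)$. Under $\mathbb P^0$, the vector $\tilde N_3$ is standard Gaussian and independent of $(X,Y_2)$. Obtain $\mathbb P^1$ from $\mathbb P^0$ by drawing $Y_2$ from the true channel instead. Then
$$\frac1n\log\frac{d\mathbb P}{d\mathbb P^0}=\frac{\gamma'^2|w|^2}{2\tau'}, \tag{21}$$
$$\begin{aligned}\frac1n\log\frac{d\mathbb P^0}{d\mathbb P^1}={}&K(a',b',\nu')+\tfrac12\gamma'^2(1-1/\nu')|w|^2\\&+\gamma'\big\langle w,\,(a'-1)U+(b'-1)S+(1-1/\nu')N_2\big\rangle.\end{aligned}$$
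We have $|a'-1|\le\gamma$, $|b'-1|\le2\gamma$, $0\le1-1/\nu'\le\gamma$ and $\tau\le1.004$. By (18), the sum of these two log-likelihood ratios is at most $K(a',b',\nu')+12\lambda\gamma^2\Delta_0/\tau$. By (20), this is at most $E$. So (11) gives
$$|X-z(Y_2)|^2\le D. \tag{22}$$

**Step 5: The decoder cannot meet (22).** Put $k'=D'b'/\nu'$ and
$$\hat z=\hat U+k'(Y_2-a'\hat U),\qquad\xi=m-\hat z,\qquad\chi=\hat z-z(Y_2).$$
By (13), $|X-z(Y_2)|^2=D_1+\Delta_0+|\xi+\chi|^2$. Substitution gives two forms of $\xi$:
$$\begin{aligned}\xi&=\frac{D'-D_1}{sb}(Y-a\hat U)-k'\sqrt{\tau'}\,G_2\\&=\Big(\frac{D'}{D_1}-1\Big)\big(Z+(1-a/b)w\big)+c'N_3,\qquad c'=D'\sqrt{b\tau'/\nu'}.\end{aligned}$$
Since $|Y-a\hat U|^2=v-a^2\Delta_0/\psi^2$, the first form gives $|\xi|^2\ge D'-D_1-0.001\Delta_0$.

To use the second form, write $\chi=h+(1-k'a')w$. Here $h=U+k'(Y_2-a'U)-z(Y_2)$ is a function of $(X,Y_2)$, so
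$$\mathbb P^0\big(|\langle\tilde N_3,h\rangle|>x|h|\big)\le2e^{-nx^2/2}.$$
Let $\kappa=\sqrt{3\Delta_0}$. By (11) and (21), $|\langle\tilde N_3,h\rangle|\le\gamma'\kappa|h|/\sqrt{\tau'}$. Also $|\tilde N_3-N_3|\le\gamma'\kappa/\sqrt{\tau'}$. Hence
$$c'|\langle N_3,h\rangle|\le3s\kappa(|\chi|+\kappa).$$
By (18), $c'|\langle N_3,w\rangle|\le2.1s\Delta_0$. Finally, $\langle Z,\chi\rangle=0$ and $0\le D'/D_1-1\le2s$. Therefore
$$|\chi|^2+2\langle\xi,\chi\rangle\ge|\chi|^2-10s\kappa|\chi|-6s\kappa^2-4.2s\Delta_0\ge-0.38\,\Delta_0.$$
Altogether, $|X-z(Y_2)|^2\ge D'+0.6\Delta_0$. By (19), this is at least $D+0.1\Delta_0$, which contradicts (22). ∎

## V. Moderate Deviations

The improvement in Theorem 2 is too small to affect the MD regime.

**Theorem 6.** *Let $0<D<D_0$, and let $\epsilon_n>0$ satisfy $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. With $V$ as in (7),*
$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log e_n(R_0+\epsilon_n)=-\frac1{2V}.$$

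Concavity of $x(2-x)$ shows that $V>1/2$. As the side information becomes useless, $V$ tends to $1/2$, which is the value in [7]. The separate terms $V_1$ and $V_2$ reflect the two error events that also appear in [8], [9].

*Proof.* Write $\delta=\epsilon_n$ and $R=R_0+\delta$.

For the direct part, divide $[P,P+C\delta]$ into intervals of length $\eta\delta$, with $C$ large and $\eta$ small. On each interval, use the construction in the appendix with the Gaussian design at the left endpoint. Take tolerances $O(\eta\delta)$ for the information density and the empirical second moments. Chebyshev's inequality permits this because $n\delta^2\to\infty$.

By Lemma 3, $\Lambda_1$ and $\Lambda_2$ are quadratic with coefficients $O(\delta)$, and $\rho=O(\delta)$. So the tolerances and the $O(\log n)$ header cost $O(\eta\delta^2)$ in the exponent. The bounds have only constant prefactors. Thus $e_n(R)\le\exp(-n[E_G(R)-O(\eta\delta^2)])$, and Lemma 3 completes the direct part.

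For the converse, suppose that $e_n(R)\le e^{-cn\delta^2}$ along a subsequence, with $c>1/(2V)$. By (7), we can choose $q>0$ and $0<c_1<c_2$ such that
$$\frac{q^2}{4P^2}+c_2<c,\qquad\frac q{2P(1+P)}+\sqrt{2c_1}\big(\sqrt{V_1}+\sqrt{V_2}\big)>1. \tag{23}$$
The event $P+q\delta\le|X|^2\le P+2q\delta$ has probability $\exp(-n\delta^2(q^2/(4P^2)+o(1)))$ [15, Section 3.7]. Apply Lemma 5 to the best thin shell in this range. We obtain $Q$, $A$ and $z$ with error probability $O(e^{-c_2n\delta^2})$. Call any event of such probability *negligible*, where $X$ is uniform on $A$ and $Y=X+N$. Below, $C$ denotes a constant that may change from line to line.

Let $\mathcal L(x,y)=\frac1n\log p_{X|Y}(x|y)$. Outside a negligible event,
$$-o(\delta)\le\mathcal L(X,Y)+\tfrac12\log(2\pi eD)\le R-R_0(Q)+\frac12\Big(\frac{|Y|^2}{1+Q}-|Y-X|^2\Big)+o(\delta). \tag{24}$$
The lower bound holds because $X$ lies in a ball about $z(Y)$ of volume at most $(2\pi eD)^{n/2}$. The upper bound holds because $p_Y(Y)$ is at least $e^{-c_2n\delta^2}$ times the $\mathcal N(0,(1+Q)I_n)$ density, outside a negligible event.

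Gaussian tail bounds make the right side of (24) at most $C\delta$. So, outside a negligible event, the posterior density is at most $e^{Cn\delta}$ times the $\mathcal N(z(Y),DI_n)$ density. We draw three consequences from this domination.

First, by Markov's inequality, for all $y$ outside a negligible set the dominated part carries at least half of the posterior mass. For such $y$ and any $y'$, at least a quarter of the posterior mass satisfies $\langle X-z(y),y'-y\rangle\ge-C\sqrt\delta|y'-y|$. Bayes' formula then gives, for every $x\in A$,
$$\mathcal L(x,y')\le\mathcal L(x,y)+\langle x-z(y),y'-y\rangle+C\sqrt\delta\,|y'-y|+\tfrac{\log4}n. \tag{25}$$

Second, let $Y'$ be a conditionally independent copy of $Y$ given $X$. Put $z_1=(z(Y)+DY')/(1+D)$, and define $z_2$ symmetrically. Under the dominating model, $X-z_1$ is Gaussian and independent of $(Y,Y')$. Hence $|\langle X-z_1,z_1-z_2\rangle|\le C\sqrt\delta|z_1-z_2|$ outside a negligible event. By symmetry the same holds for $X-z_2$. Subtracting gives
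$$|\hat U(Y)-\hat U(Y')|\le C\sqrt\delta,\qquad\text{where }\ \hat U(y)=\frac{z(y)-Dy}{1-D}. \tag{26}$$

Third, $X-z(Y')$ has squared norm $D+o(1)$ and is asymptotically orthogonal to $Y'$ and $z(Y')$. So $U=\hat U(Y')$ and $S=X-U$ satisfy $|S|^2\to s_0$, $|U|^2\to p=P-s_0$ and $\langle U,S\rangle\to0$ in probability.

Now define, for $i=1,2$ and with a common noise $G$,
$$Y_i=X+\delta(\alpha_iU+\mu_iS)+(1+\delta\kappa_i)G,\qquad\alpha_i^2p+\mu_i^2s_0+2\kappa_i^2=2c_1.$$
Each $Y_i$ has log-likelihood ratio $(c_1+o(1))n\delta^2$ against the true channel. By (11), relations (24)–(26) hold with probability tending to one when $Y_i$ replaces $Y$. In particular, (26) gives $X-z(Y_1)=(1-D)S-DG+o(1)$.

Combine the lower bound in (24) at $Y_2$, inequality (25) from $Y_1$ to $Y_2$, and the upper bound in (24) at $Y_1$. This gives
$$\frac{R-R_0(Q)}\delta\ge\big[(D_0-D)(s_0\mu_1+\kappa_1)-(1-D_0)p\,\alpha_1\big]+D(\kappa_2-\mu_2)-o(1).$$
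By Cauchy–Schwarz, the two terms on the right have maxima $\sqrt{2c_1V_1}$ and $\sqrt{2c_1V_2}$. The left side is at most $1-q/(2P(1+P))+o(1)$. This contradicts (23). ∎

## VI. Conclusion

Gaussian test channels attain the MD constant of the Gaussian Wyner–Ziv problem for all $0<D<D_0$. Whether they attain the exponent depends on $D$. They do at all subcritical rates when $D\le D_0/64$, and they fail just above the rate-distortion function when $D_c<D<D_0$. Three questions remain open: (i) Is $D_c$ the exact threshold for optimality near $R_0$? (ii) How large is the gap $\underline E-E_G$ above that threshold? Our construction gives only a very small gain. (iii) Does a similar transition occur for finite-alphabet sources?

## Appendix: Proof of Lemma 1

Fix a design at $Q$ and $\eta>0$, and write $I=I(T;X)$. Draw $e^{n(I+2\eta)}$ independent codewords. Each consists of a uniformly random orthogonal matrix $\Theta$, an i.i.d. sequence $T^n$, and a fair bit. A codeword *fits* $x$ if its bit is zero and, for $i=1,2$, the empirical mean of $\Lambda_i$ on $(\Theta x,T^n)$ is at most $\mathbb E\Lambda_i+\eta$.

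We claim that a codeword fits with probability at least $\frac14e^{-n(I+\eta)}$, for large $n$ and all $x$ with $|x|^2$ in a neighborhood of $Q$. If $\Theta x$ is replaced by an $\mathcal N(0,QI_n)$ vector, this follows from the law of large numbers and a change of measure. It remains to rescale that vector to norm $|x|$. Each $\Lambda_i+x^2/2$ is convex in $x$ and has quadratic growth, so its slope is $O(1+|x|+|t|)$. On the typical set, rescaling therefore changes the empirical means by less than $\eta/2$ if the neighborhood is small. This proves the claim.

Assign the codewords at random to $e^{nR-O(\log n)}$ bins. The encoder sends the bin of the first codeword that fits. The probability that none fits is doubly exponentially small. The decoder selects the codeword in the bin that maximizes $g^n=\prod_ig(T_i,(\Theta y)_i)$. It applies $z$ coordinatewise and rotates back.

Given the encoder's choice, each competing codeword has density at most two relative to its original distribution, because of the fair bit. Its metric therefore has mean at most two. By Markov's inequality, the conditional probability of a binning error is at most
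$$\big(2e^{n(I+2\eta-R)+O(\log n)}/g^n\big)^\rho,$$
where $g^n$ is the metric of the chosen codeword. Averaging over the noise gives an exponent of at least $\mathsf E_1-3\eta$. By Chernoff's bound, the chosen codeword leads to excess distortion with exponent at least $\mathsf E_2-\eta$.

If $|x|^2<P$, the encoder first adds an integer to the first coordinate so that the power becomes $P+O(n^{-1/2})$. It sends this integer using $O(\log n)$ nats. The decoder adds it to $y$ and subtracts it from the output.

Finally, cover the compact set $\{Q\ge P:F(Q)\le E\}$ by finitely many neighborhoods on which $F$ plus the conditional exponent exceeds $E$ by a fixed amount. The encoder names the neighborhood that it uses. Since $\mathbb P(|X|^2\ge Q)\le e^{-nF(Q)}$, the total error probability has exponent strictly greater than $E$. Some realization of the codebooks does at least as well as the average. ∎
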